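# Minimax Rates of Estimation for Sparse Principal Projections of Any Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vu and Lei (2012) bounded the squared error of $\ell_q$-constrained PCA by a multiple of $R^2(\log p/n)^{1-q/2}$, where $R$ is the radius of the $\ell_q$ ball. Their proof needs only entrywise sparsity of the principal projection matrix, so it applies in every rank $k$. We determine how far the bound can be improved under that hypothesis. For Gaussian data, $q\in(0,1]$ and polynomial scaling between $p$ and $n$, we prove lower and upper bounds that agree up to constants. The minimax squared error per component is of order
$$\min\Big\{1,\ \frac{\sigma^2}{n}\Big[s\log p+s^2\log\Big(1+\frac{\sqrt{k_*}}{s}\Big)\Big]\Big\}^{1-q/2},$$
where $s=R^{2/(2-q)}$, $\sigma^2$ is the noise-to-signal ratio and $k_*=\min\{k,n/\sigma^2\}$. The factor $R^2$, which is removable in rank one, is therefore necessary in large rank. Intermediate ranks are governed by a new term $s\sqrt k$.

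## 1 Introduction

When the number of variables $p$ exceeds the sample size $n$, principal components can be estimated only under structural assumptions, the most common of which is sparsity. Vu and Lei [18] found the optimal dependence on $p$ and $n$ for a leading eigenvector in an $\ell_q$ ball of radius $R$. For $0<q<1$, their lower bound on the squared error is proportional to $R$ and their upper bound to $R^2$. Later work showed that $R$ is correct for one eigenvector [4, 19].

However, the argument that gives $R^2$ uses very little, and it remains valid for subspaces of any dimension. In this paper we find the minimax rate under the sparsity hypothesis that it actually uses.

### 1.1 Subspace Estimation

Let $X_1,\dots,X_n\in\mathbb R^p$ be i.i.d. $\mathcal N(0,\Sigma)$, and let $S=n^{-1}\sum_iX_iX_i^T$. The target is the orthogonal projection $\Pi$ onto the span of the $k$ leading eigenvectors of $\Sigma$.

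For a matrix $B$, we write $\|B\|_q^q=\sum_{ij}|B_{ij}|^q$. The Frobenius, operator and trace norms are $\|B\|_F$, $\|B\|_{\rm op}$ and $\|B\|_{S_1}$. For vectors, $\|\cdot\|$ is the Euclidean norm.

### 1.2 Sparsity Constraints

For $q\in(0,1]$, define
$$\mathcal P=\{\Pi:\ \Pi\text{ is an orthogonal projection of rank }k,\ \|\Pi\|_q^q\le kR^2\},\qquad s=R^{2/(2-q)}.$$
When $k=1$, this says exactly that the leading eigenvector satisfies $\|\theta\|_q^q\le R$. A unit vector with $s$ equal nonzero entries lies on the boundary, so $s$ is an effective support size.

For general $k$, the class contains the projection onto any $k$ such vectors with disjoint supports. Its definition involves no choice of basis, so it avoids the difficulty with repeated eigenvalues raised at the end of [18].

### 1.3 Minimax Framework and High-Dimensional Scaling

**Parameter space.** Fix $\kappa>1$ and $0<\lambda_-<\lambda_+\le\kappa\lambda_-$. Let $\mathcal M$ consist of the covariance matrices such that:

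- the $k$ leading eigenvalues are at least $\lambda_+$ and the others are at most $\lambda_-$;
- the spectrum has diameter at most $\kappa(\lambda_+-\lambda_-)$;
- the principal projection $\Pi$ belongs to $\mathcal P$.

This allows spiked models with arbitrarily weak spikes. It also allows an arbitrary background covariance when the eigengap is comparable to $\|\Sigma\|_{\rm op}$. Put
$$\sigma^2=\frac{\lambda_+\lambda_-}{(\lambda_+-\lambda_-)^2},\qquad \tau^2=\frac{\sigma^2}{n}.$$

**Loss function.** We use $\|\hat\Pi-\Pi\|_F^2$, which is at most $2k$ for projections of rank $k$.

**Scaling.** All of $n,p,k,R,\sigma$ may vary. Constants, including those hidden in $\lesssim$ and $\asymp$, depend at most on $q$, $\kappa$ and the exponent $\alpha$ introduced in Section 2.

### 1.4 $\ell_q$-Constrained Projection Estimation

The analogue of the estimator in [18] maximizes $\langle S,\Pi'\rangle$ over $\Pi'\in\mathcal P$. The proof in [18] combines a curvature inequality, Hölder's inequality and truncation. With the rank-$k$ curvature inequality (5) below, the same steps bound the risk by a constant times
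$$kR^2(\tau^2\log p)^{1-q/2}=k(\tau^2s^2\log p)^{1-q/2}.\tag{1}$$
This is the bound whose sharpness we study. Our own estimator maximizes the same criterion over a finite net of $\mathcal P$.

### 1.5 Related Work

It is convenient to write a risk bound as $k(\tau^2\Psi)^{1-q/2}$. Then (1) has $\Psi=s^2\log p$, and $k$ disjoint copies of the rank-one problem have $\Psi=s\log p$.

The closest results concern row sparse subspaces [4, 19]. The class $\mathcal P$ is contained in a row sparse class of radius $CkR$ (see (6)) and contains the one of radius $\sqrt kR$. Where those results apply, they give an upper bound with $\Psi=s(k+\log p)$ and a lower bound with $\Psi=sk^{(1-q)/(2-q)}$. We show that the correct power of $k$ is $1/2$, until it saturates at $k=s^2$.

Cai, Li and Ma [3] relate structured subspace estimation to metric entropy; their sparse example has bounded rank. The entrywise $\ell_1$ norm of $\Pi$ is the penalty in Fantope projection and selection [17]. In rank one, a sample size near $s^2$ is a barrier for the semidefinite relaxation [7] and, under planted clique hypotheses, for efficient algorithms [2, 20]. In our problem it becomes a barrier for every estimator.

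The proofs borrow several ideas:

- the change of density of Lewis [8, 16];
- the theorems of Marcus, Spielman and Srivastava [9, 10], with the halving iteration of [12];
- describing a sparse low-rank matrix by a few of its columns [5, 6];
- removing correlations by conditioning on random observations [11, 14].

The word "container" comes from [1, 15].

Section 2 states the results and Section 3 gives the main steps of the proofs. The lemmas are proved in the Appendix.

## 2 Main Results

Define
$$\Psi(t)=s\log p+s^2\log\Big(1+\frac{\sqrt t}{s}\Big),\qquad k_*=\min\{k,\tau^{-2}\},\qquad \delta=\min\{1,\tau^2\Psi(k_*)\}^{1-q/2},$$
and fix $\alpha\in(0,1)$.

**Assumption 1.** $R\ge2$, $\ s\le n/\sigma^2$, and $kR\tau^{-q}\le p^{1-\alpha}$.

The last condition says that the number of variables with loadings above the noise level is at most a fractional power of $p$. It plays the role of the radius assumption in [18].

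**Theorem 1 (Lower Bound).** *Let $q\in(0,1]$. There are $c,p_0>0$, depending only on $q$ and $\alpha$, such that if Assumption 1 holds and $p\ge p_0$, then every estimator satisfies*
$$\sup_{\Sigma\in\mathcal M}\mathbb E\|\hat\Pi-\Pi\|_F^2\ge c\,k\delta .$$

For large ranks, the upper bound also requires $p$ to be at most polynomial in the effective sample size.

**Assumption 2.** Either $k\le s^2$ or $n/\sigma^2\ge p^\alpha$.

**Theorem 2 (Upper Bound).** *Let $q\in(0,1]$. Under Assumptions 1 and 2, there is a finite set $\mathcal T\subset\mathcal P$ such that any maximizer $\hat\Pi$ of $\langle S,\cdot\rangle$ over $\mathcal T$ satisfies*
$$\sup_{\Sigma\in\mathcal M}\mathbb E\|\hat\Pi-\Pi\|_F^2\le C\,k\delta ,$$
*where $C$ depends only on $q$, $\alpha$ and $\kappa$.*

The bounds match in all of $(n,p,k,R,\sigma)$. For $s\ge\log p$ there are three regimes.

| Range | Order of $\Psi(k_*)$ |
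|---|---|
| $k_*\le\log^2p$ | $s\log p$ |
| $\log^2p\le k_*\le s^2$ | $s\sqrt{k_*}$ |
| $k_*\ge s^2$ | $s^2\log(ek_*/s^2)$ |

If $k_*\ge s^2p^{c}$ for a fixed $c>0$, then **no estimator improves on (1)**, in either the factor $R^2$ or the logarithm. In the middle regime the improvement can be polynomial. For example, at $k=s$ the earlier upper bounds give $\Psi\approx s^2$, while the truth is $s^{3/2}+s\log p$.

Along sequences satisfying the assumptions, the minimax risk is $o(k)$ if and only if
$$n\gg\sigma^2\big(s\log p+s\min\{\sqrt k,\,s\}\big).$$
The second term carries no logarithm, although the locations of the large entries of $\Pi$ are unknown. The reason is that the identity $\Pi^2=\Pi$ severely restricts those locations (Lemma 5).

## 3 Proofs of Main Results

### 3.1 Proof of the Lower Bound (Theorem 1)

**Lemma 1 (Fano's method [21, Lemma 3]).** *Suppose that $M\ge2$ distributions have pairwise KL divergences at most $\beta$ and parameters at pairwise distance at least $r$. Then every estimator has maximal expected distance at least $\frac r2\big(1-\frac{\beta+\log2}{\log M}\big)$.*

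Let $\omega=\delta^{-q/(2-q)}\ge1$. Our packing sets divide the $k$ components into blocks of size $b$. Each component is perturbed in $d$ variables, and each of these variables is chosen from $a$ candidates.

**Lemma 2 (Local packing set).** *Let $R\ge2$, and let $a,b,d$ be positive integers with*
$$a\ge900,\quad b\le\min\{k,2ad\},\quad d\le s^2\omega,\quad \max\{b,\ d\min(a,b)\}\le s\omega\sqrt b,\quad \frac{kad}{b}\le p-k.\tag{2}$$
*For $0<\epsilon^2\le8^{-2/q}\delta$, there is $\Theta\subset\mathcal P$ with $\log|\Theta|\ge\frac18kd\log a$ whose distinct members satisfy*
$$k\epsilon^2/36\le\|\Pi-\Pi'\|_F^2\le k\epsilon^2.$$

Write $\Psi=\Psi(k_*)$ and $x=\sqrt{k_*}/s$. Since $\omega=\min\{1,\tau^2\Psi\}^{-q/2}\le(s\tau^2)^{-q/2}$, we have
$$\delta\le\omega\tau^2\Psi,\qquad ks\omega\le kR\tau^{-q}\le p^{1-\alpha}.\tag{3}$$
We claim that, for large $p$, conditions (2) can be met with $d\log a\gtrsim\omega\Psi$.

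**Case 1: $s\log(1+x)\le\log p$.** Take $b=1$, $d=\lfloor s\omega\rfloor$ and $a=\lfloor p/(2kd)\rfloor$. By (3), $a\ge p^\alpha/4$ and (2) holds. Hence $d\log a\gtrsim s\omega\log p\ge\omega\Psi/2$.

**Case 2: $s\log(1+x)>\log p$.** Because $s\tau\le1/x$,
$$\tau^2\Psi\le2x^{-2}\log(1+x)\le2/x.$$
Thus $\omega\ge\max\{1,(x/2)^{q/2}\}$, which gives $\log(1+\omega)\gtrsim\log(1+x)$. Take
$$b=\min\{k,\lfloor s^2\omega^2\rfloor\},\qquad m=\lfloor s\omega\sqrt b\rfloor\ge b .$$
Then $m/(s^2\omega)\ge\frac14\min\{\sqrt k/s,\omega\}$, so
$$m\ \ge\ s^2\omega\log\Big(1+\frac m{s^2\omega}\Big)\ \gtrsim\ s^2\omega\log(1+x)\ \ge\ \omega\Psi/2.\tag{4}$$
In particular $m\ge900$ for large $p$. Set $d=\lfloor\min\{s^2\omega,m/900\}\rfloor$ and $a=\lfloor m/d\rfloor$. Then $m/2\le ad\le m$, and (2) follows using (3). Whichever term attains the minimum in $d$, the product $d\log a$ is at least a constant times the second expression in (4). This proves the claim.

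**Cases 1 and 2 together.** Apply Lemma 2 with $\epsilon^2=c_1\delta$. Then $\log|\Theta|\ge c_2k\omega\Psi\ge c_2\log p$, where $c_2$ does not depend on $c_1$.

For $\Pi\in\Theta$, let $\Sigma_\Pi=\lambda_+\Pi+\lambda_-(I-\Pi)\in\mathcal M$. These matrices have equal determinants, so the KL divergence between two of the sample distributions is
$$\frac n2\operatorname{tr}\big(\Sigma_{\Pi'}^{-1}(\Sigma_\Pi-\Sigma_{\Pi'})\big)=\frac{\|\Pi-\Pi'\|_F^2}{4\tau^2}\le\frac{c_1k\omega\Psi}{4},$$
by (3). Choose $c_1=\min\{c_2,8^{-2/q}\}$, and take $p_0$ large enough that $\log|\Theta|\ge4\log2$. Lemma 1 and Jensen's inequality bound the maximal risk from below by $c_1k\delta/576$. ∎

### 3.2 Proof of the Upper Bound (Theorem 2)

Let $N(r)$ be the smallest size of a subset of $\mathcal P$ that is an $r$-net of $\mathcal P$ in Frobenius norm. A standard argument reduces the problem to bounding $N$.

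**Lemma 3.** *If $\hat\Pi$ maximizes $\langle S,\cdot\rangle$ over a smallest $r$-net, then for every $\Sigma\in\mathcal M$,*
$$\mathbb E\|\hat\Pi-\Pi\|_F^2\le3\kappa r^2+64\kappa^3\tau^2\log N(r).$$

The first entropy bound produces the factor $\sqrt k$.

**Lemma 4 (Moderate rank).** *Suppose that Assumption 1 holds and $\delta_1:=(\tau^2\Psi(k))^{1-q/2}\le1$. Then*
$$\log N(C\sqrt{k\delta_1})\lesssim k\delta_1/\tau^2+k^2\log(e/\delta_1).$$

The term $k^2$ is too large when the rank is high. There we show that a small amount of information confines most of $\Pi$ to a small set of entries. Below, $B_{\mathcal C}$ is the matrix $B$ with its entries outside $\mathcal C$ set to zero, and $I(\cdot\,;\cdot)$ is mutual information.

**Lemma 5 (Containers).** *There are absolute constants $u_0,C_0$ with the following property. Let $p\ge3$, $u\ge u_0$ and $s\ge(u\log p)^{C_0}$. Let $\Pi$ be a random rank-$k$ projection that takes finitely many values and satisfies $\|\Pi\|_1\le ks$. Then there are a random variable $Z$ and a set $\mathcal C=\mathcal C(Z)\subset[p]^2$ such that*
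$$I(\Pi;Z)\le ks^2/u,\qquad|\mathcal C|\le u^{800}ks^2,\qquad\mathbb E\|\Pi-\Pi_{\mathcal C}\|_F^2\le k/u.$$

**Lemma 6 (High rank).** *Suppose that $p\ge3$, $s\tau\le1$ and $\tau^{-2}\ge p^\alpha$. Put $\delta_2=\big(s^2\tau^2\log\frac e{s\tau}\big)^{1-q/2}$. Then*
$$\log N(4\sqrt{k\delta_2})\lesssim k\delta_2/\tau^2.$$

We may assume that $\tau^2\Psi(k_*)<1/2$, since otherwise the bound $2k$ suffices. If $k>\tau^{-2}$, this inequality forces $s\tau<1$. Consequently, $k\le s^2$ implies $k_*=k$, and $k>s^2$ implies $s\tau<1$.

**Case 1: $k\le s^2$.** Here $\delta_1=\delta$ and $\Psi(k)\ge s\sqrt k/2\ge k/2$. Therefore
$$\delta/\tau^2=\Psi(k)\,\delta^{-q/(2-q)}\gtrsim k\log(e/\delta).$$
The second term in Lemma 4 is thus dominated by the first, and Lemma 3 gives the result.

**Case 2: $s^2<k\le s^2(s\tau)^{-q/2}$.** Then $k\le\tau^{-2}$, so $\delta_1=\delta\ge\frac12(s\tau)^{2-q}$. It follows that
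$$\delta/\tau^2\ge\tfrac12s^2(s\tau)^{-q}\ge\tfrac12k(s\tau)^{-q/2}\gtrsim k\log(e/\delta),$$
and we conclude as in Case 1.

**Case 3: all remaining $k$.** Now $\sqrt{k_*}/s\ge(s\tau)^{-q/4}$. Hence $\Psi(k_*)\gtrsim s^2\log\frac e{s\tau}$ and $\delta_2\lesssim\delta$. Apply Lemmas 6 and 3. ∎

## 4 Conclusion and Further Extensions

The quadratic dependence on the radius in [18] is the true cost of entrywise sparsity of a projection once its rank reaches $s^2$. Below that rank, $s^2$ is replaced by $s\sqrt k$.

The lower bound holds for every class of distributions containing the Gaussian spiked models. The upper bound is more restricted. We have not proved it for general sub-Gaussian data, uniformly in $\kappa$, without Assumption 2, or for $q=0$. The estimator is not computationally efficient, and the constants in Lemma 5 are very large.

## A Appendix

Symbols introduced in a proof are local to that proof.

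### A.1 Additional Technical Tools

We use four known facts.

**(F1)** The edges of a bipartite graph of maximum degree at most $\Delta$ can be signed so that the signed biadjacency matrix has operator norm at most $2\sqrt\Delta$. This is the signing theorem of [9], combined with the bound on the roots of the matching polynomial used there.

**(F2)** If $\sum_iv_iv_i^T=I$ and $\|v_i\|^2\le\epsilon$, then the vectors can be split into two parts, each satisfying $\sum v_iv_i^T\preceq(2^{-1/2}+\sqrt\epsilon)^2I$ [10, Corollary 1.5].

**(F3)** If $B,B'\succeq0$, then $\|B^{1/2}-B'^{1/2}\|_F^2\le\|B-B'\|_{S_1}$ [13].

**(F4)** If $B,B'$ are symmetric and $f$ is $L$-Lipschitz on an interval containing their spectra, then $\|f(B)-f(B')\|_F\le L\|B-B'\|_F$. This follows by expanding in the two eigenbases.

**Lemma A.1 (Rounding).** *Let $c\in\mathbb R^m$ satisfy $\|c\|_q^q\le yh^q$. Rounding $c$ toward zero to the grid $h\mathbb Z^m$ has squared error at most $yh^2$. For given $m,y,h$, the logarithm of the number of possible results is at most*
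$$C\min\{y\log(e+m/y),\ \sqrt{my}\}.$$

*Proof.* The error in coordinate $i$ satisfies $\min(c_i^2,h^2)\le|c_i|^qh^{2-q}$. The result is $hz$, with $z\in\mathbb Z^m$ and $\|z\|_q^q\le y$. For any $\lambda>0$, there are at most $e^{\lambda y}\big(\sum_{j\in\mathbb Z}e^{-\lambda|j|^q}\big)^m$ such $z$.

The sum is at most $1+Ce^{-\lambda}$ for $\lambda\ge1$, and at most $C\lambda^{-1/q}$ for $\lambda\le1$. Taking $\lambda=\log(e+m/y)$ gives the first bound, which implies the second when $y\le m$. When $y>m$, take $\lambda=m/y$. ∎

**Lemma A.2 (Subframes).** *Let $\theta_j\in\mathbb R^k$ be finitely many unit vectors with $\sum_jw_j\theta_j\theta_j^T=I$, where $w_j>0$, and let $f_j\ge0$. There is a multiset $J$ of at most $Ck$ indices such that*
$$\sum_{j\in J}\theta_j\theta_j^T\succeq I,\qquad\sum_{j\in J}f_j\le C\sum_jw_jf_j.$$

*Proof.* Start with $\lceil2^rw_j\rceil$ copies of each $j$, for large $r$. The sum of the outer products has its spectrum in $[2^r,2^{r+1}]$, and the total of the $f_j$ is at most $2^{r+1}\sum w_jf_j$.

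Suppose the current spectral bounds are $[a,b]$, with $a\ge100$. Apply (F2), with $\epsilon=1/a$, after whitening. Both parts then have spectral bounds
$$\big[\tfrac a2(1-5a^{-1/2}),\ \tfrac b2(1+5a^{-1/2})\big].$$
Keep the part with the smaller total of $f_j$. Repeat until the lower bound lies in $[25,100)$, say after $l$ steps.

The successive values of $a$ decrease at least geometrically, so the products of the factors $1\pm5a^{-1/2}$ lie between positive absolute constants. Hence $2^{r-l}$ and the final upper bound are both $O(1)$. The first fact bounds the total of the $f_j$. The second bounds $|J|$, by taking the trace. ∎

### A.2 Proofs for Theorem 1

**Proof of Lemma 2.** For a $(p-k)\times k$ matrix $M$ with $\|M\|_{\rm op}\le\epsilon\le1/8$, form the Halmos dilation
$$J(M)=\begin{pmatrix}(I-M^TM)^{1/2}&M^T\\ M&-(I-MM^T)^{1/2}\end{pmatrix},\qquad\Pi(M)=\frac{I+J(M)}2.$$
The matrix $J(M)$ is symmetric, squares to $I$ and has trace $2k-p$. Thus $\Pi(M)$ is a projection of rank $k$. The off-diagonal blocks and (F4) give
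$$\tfrac12\|M-M'\|_F^2\le\|\Pi(M)-\Pi(M')\|_F^2\le\|M-M'\|_F^2.$$

*Supports.* We take $M$ block diagonal, with $\lfloor k/b\rfloor$ blocks of size $ad\times b$, padded with zeros. Divide each block into $d$ layers of $a$ rows. In every layer, each column selects one row, and no row is selected more than $r=\lceil b/a\rceil\le2d$ times.

There are at least $(ar/e)^b$ injections $[b]\to[a]\times[r]$, and at most $r^b$ of them give the same selection. So each layer has at least $(a/e)^b$ selections.

A support is therefore a word of length $\ell=\lfloor k/b\rfloor bd\ge kd/2$ over $[a]$, and there are at least $(a/e)^\ell$ supports. A Hamming ball of radius $\ell/2$ contains at most $2^\ell a^{\ell/2}$ words. Greedy selection gives at least $(\sqrt a/(2e))^\ell\ge a^{\ell/4}$ supports at pairwise distance greater than $\ell/2$.

*Entries.* On each support, put entries $\pm\epsilon/(3\sqrt d)$ with signs given by (F1). Then $\|M\|_{\rm op}\le\epsilon$, and distinct matrices satisfy $k\epsilon^2/18\le\|M-M'\|_F^2\le k\epsilon^2$.

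*Sparsity.* Consider one block of $M$. Its contribution to the $\ell_q^q$ norm of either off-diagonal part of $\Pi(M)$ is at most
$$bd^{1-q/2}\epsilon^q\le bR^2(\epsilon^2/\delta)^{q/2}\le bR^2/8.$$
Its contribution to either diagonal part of $\Pi(M)-\Pi(0)$ has Frobenius norm at most $\epsilon^2\sqrt b$. That contribution is supported on a square of side at most $\max\{b,d\min(a,b)\}\le s\omega\sqrt b$. By Hölder's inequality, its $\ell_q^q$ norm is at most
$$(s\omega\sqrt b)^{2-q}(\epsilon^2\sqrt b)^q=bR^2(\epsilon^2/\delta)^q\le bR^2/8.$$
Summing over blocks gives $\|\Pi(M)\|_q^q\le k+kR^2/2\le kR^2$. ∎

### A.3 Proofs for Theorem 2

**Proof of Lemma 3.** Let $g=\lambda_+-\lambda_-$, and let $\Pi'$ be a projection of rank $k$. The matrices $\Pi(I-\Pi')\Pi$ and $(I-\Pi)\Pi'(I-\Pi)$ are positive semidefinite, each with trace $\frac12\|\Pi-\Pi'\|_F^2$. The difference of their inner products with $\Sigma$ is $\langle\Sigma,\Pi-\Pi'\rangle$. Hence
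$$\tfrac g2\|\Pi-\Pi'\|_F^2\le\langle\Sigma,\Pi-\Pi'\rangle\le\tfrac{\kappa g}2\|\Pi-\Pi'\|_F^2.\tag{5}$$

Let $\Pi_0$ be a net point within distance $r$ of $\Pi$. Put $\Delta=\Pi'-\Pi_0$ and $t=g/(16\kappa^2\lambda_+^2)$. Since $\|\Delta\|_{\rm op}\le1$ and $\|\Sigma\|_{\rm op}\le\kappa\lambda_+$, the chi-squared moment generating function gives
$$\log\mathbb Ee^{nt\langle S-\Sigma,\Delta\rangle}\le2nt^2\|\Sigma\|_{\rm op}^2\|\Delta\|_F^2\le\tfrac{ntg}8\|\Delta\|_F^2.$$
So the maximum $\Xi$ of $\langle S-\Sigma,\Delta\rangle-\frac g8\|\Delta\|_F^2$ over the net satisfies $\mathbb E\Xi\le\log N(r)/(nt)$. From $\langle S,\hat\Pi-\Pi_0\rangle\ge0$ and (5),
$$\tfrac g2\|\hat\Pi-\Pi\|_F^2\le\tfrac{\kappa g}2r^2+\tfrac g4\big(\|\hat\Pi-\Pi\|_F^2+r^2\big)+\Xi.$$
Rearrange, and use $\lambda_+^2/g^2\le\kappa\sigma^2$. ∎

**Proof of Lemma 4.** Write $\Pi=VV^T$ with $V^TV=I_k$, and let $x_i\in\mathbb R^k$ be the nonzero rows of $V$. We construct $\hat V$ with $\|\hat V-V\|_F^2\lesssim k\delta_1$. We also give a description of length $O(k\delta_1/\tau^2)$ that determines a linear space of dimension $O(k^2)$ containing $\hat V$.

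*Step 1: change of density.* Minimize $\sum_i\|Tx_i\|^q$ subject to $\det T=1$. The minimum is attained, because the sum is at least $\|T\|_F^q$. After rescaling $T$, the first-order condition reads
$$\sum_iw_i\theta_i\theta_i^T=I,\qquad\text{where } z_i=Tx_i,\quad w_i=\|z_i\|^q,\quad\theta_i=z_i/\|z_i\|.$$
In particular $w_i\le1$ and $\sum_iw_i=k$. By rotating $V$ and the $z_i$, we may take $T$ diagonal with nondecreasing positive entries.

Set $f_j=\sum_i|\langle T^{-1}x_i,\theta_j\rangle|^q$, so that $\sum_jw_jf_j=\|\Pi\|_q^q$. Lemma A.2 gives an $m\times k$ matrix $U$ with $U^TU\succeq I$ such that
$$c_i=UT^{-1}x_i,\qquad\phi_i=\|c_i\|_q^q,\qquad\sum_i\phi_i\lesssim kR^2.$$
Pad $U$ with zero rows so that $m\asymp k$ is fixed. Its pseudoinverse satisfies $\|U^+\|_{\rm op}\le1$, and $x_i=TU^+c_i$. Moreover,
$$\|x_i\|^2=\langle z_i,T^{-1}x_i\rangle\le\|z_i\|\phi_i^{1/q}.$$
By Cauchy–Schwarz,
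$$\sum_i\|x_i\|^q\le\sum_i\sqrt{w_i\phi_i}\lesssim kR.\tag{6}$$

*Step 2: small rows.* Set $\hat x_i=0$ if $\|x_i\|^2<\tau^2\log p$. By (6), the total squared error is $O(k\delta_1)$. At most $CkR(\tau^2\log p)^{-q/2}$ rows remain, so we can afford description length $O(\log p)$ for each of them. Record their indices.

Put $\Lambda=\min\{\sqrt k,s\}$. For each remaining row, let $h_i$ be a power of two within a factor 2 of $\tau^2\Lambda/\|z_i\|$, and put $y_i=\phi_ih_i^{-q}$. We have $\tau^2\phi_i^{-1/q}\le\|z_i\|\le1$. By Assumption 1, the numbers $h_i$, $1/h_i$ and $y_i$ are therefore at most $p^C$, and we can record $h_i$ and $\lceil y_i\rceil$. From (6),
$$\Lambda\sum_i\sqrt{y_i}\lesssim kR\tau^{-q}\Lambda^{1-q/2}\lesssim k\delta_1/\tau^2.\tag{7}$$
Call a remaining row *heavy* if $k>s^2$ and $y_i>s^4/k$, and *light* otherwise. Record these labels.

*Step 3: light rows.* Round $c_i$ toward zero to $\hat c_i\in h_i\mathbb Z^m$, and record the result. It is zero if $y_i<1$. Otherwise Lemma A.1 bounds the length by $C\sqrt{ky_i}$ when $k\le s^2$, and by $Cy_i^{3/4}k^{1/4}\le Cs\sqrt{y_i}$ when $k>s^2$. In all cases the length is $O(\Lambda\sqrt{y_i})$.

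Let $\mu_i^2=\|z_i\|/(h_i\sqrt{y_i})$, and let $P_i$ project onto the coordinates $l$ with $T_{ll}\le\mu_i$. There are only $k+1$ possibilities for $P_i$, so we can record it. Put $\hat x_i=P_iTU^+\hat c_i$. Then
$$\begin{aligned}\|x_i-\hat x_i\|^2&=\|(I-P_i)T^{-1}z_i\|^2+\|P_iTU^+(c_i-\hat c_i)\|^2\\&\le\|z_i\|^2/\mu_i^2+\mu_i^2h_i^2y_i\ \lesssim\ \tau^2\Lambda\sqrt{y_i}.\end{aligned}$$
By (7), the total length and the total error are as required.

*Step 4: heavy rows.* These occur only when $\Lambda=s$. Apply Lemma A.2 to the unit vectors $x_j/\|x_j\|$, with weights $\|x_j\|^2$ and with $f_j=\sum_i|\Pi_{ij}|^q/\|x_j\|^q$. Since $\|x_j\|\le1$, this gives an $m\times k$ matrix $U_1$ with $U_1^TU_1\succeq I$ and $\sum_i\|U_1x_i\|_q^q\lesssim kR^2$.

There are at most $(\sqrt k/s^2)\sum_i\sqrt{y_i}$ heavy rows. By (7), their vectors $U_1x_i$ have at most $CkR^2\tau^{-q}(\sqrt k/s)^3$ coordinates in total. Round them jointly, with
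$$\ell=\log(e\sqrt k/s),\qquad h=\tau\sqrt\ell,\qquad y=CkR^2h^{-q}.$$
Record the result, and apply $U_1^+$ to obtain the rows $\hat x_i$. By Lemma A.1, the length is $O(y\ell)$ and the squared error is at most $\tau^2y\ell$. Both are as required, because $\tau^2y\ell\asymp k(\tau^2s^2\ell)^{1-q/2}\lesssim k\delta_1$.

*Step 5: counting.* There are at most $\exp(Ck\delta_1/\tau^2)$ descriptions. Given a description, $\hat V$ is a linear function of the pair $(TU^+,U_1^+)$, so it lies in a space of dimension at most $2km$. Also $\|\hat V\|_F\lesssim\sqrt k$. Cover the corresponding ball in each space by $(C/\sqrt{\delta_1})^{2km}$ balls of radius $\sqrt{k\delta_1}$.

Since $\|VV^T-V'V'^T\|_F\le2\|V-V'\|_F$, two projections assigned to the same ball are within distance $C\sqrt{k\delta_1}$. Keeping one projection for each occupied ball gives the net. ∎

**Proof of Lemma 5.** Constants in this proof are absolute, and all recorded variables take finitely many values. We prove the following statement.

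**Claim.** *Let $u\ge u_0$ and $s\ge u^{450}\log p$. The conclusion of the lemma holds at $u$ if there is a pair $(Z',\mathcal C'(Z'))$ with*
$$I(\Pi;Z')\le ks^2/u^2,\qquad|\mathcal C'|\le e^uks^2,\qquad\mathbb E\|\Pi-\Pi_{\mathcal C'}\|_F^2\le ku^{-350}.\tag{8}$$

If $u\ge2\log p$, then (8) holds with $Z'$ constant and $\mathcal C'=[p]^2$. For large $u_0$, the conclusion at $u^{350}$ implies (8) at $u$. The lemma thus follows from the Claim by downward induction along $u,u^{350},u^{350^2},\dots$. No value greater than $\max\{u,(2\log p)^{350}\}$ is needed, which determines $C_0$.

To prove the Claim, put $A=\Pi_{\mathcal C'}$ and $U=u^{50}$. Write $\pi_j$ for column $j$ of $\Pi$, and $P_E$ for the coordinate projection onto $E\subset[p]$. We will add information $O(ks^2/u^2)$ to $Z'$ and leave squared error $O(k/u^2)$. This suffices for large $u_0$.

*Step 1: sampling columns.* Let $\beta\ge u^{-350}$ and $\gamma\le\beta u^{-3}$. Round $A$ toward zero to a matrix $\tilde\Pi$ on the grid of step $\beta/s$. Then $\|\tilde\Pi-A\|_F^2\le(\beta/s)\|A\|_1\le\beta k$. Let $\Gamma$ contain each index with probability $\gamma$, independently of everything else. By (8),
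$$\mathbb E\|(\tilde\Pi-\Pi)P_\Gamma\|_F^2\le2\beta\gamma k.\tag{9}$$
We call $(\Gamma,\tilde\Pi P_\Gamma)$ a $(\beta,\gamma)$-sample.

An integer vector $z\in\mathbb Z^d$ has entropy at most $\lambda\mathbb E\|z\|_1+4de^{-\lambda}$ for $\lambda\ge1$, by comparison with the law proportional to $e^{-\lambda\|z\|_1}$. Use this with $\lambda=2u$ and $d=|\mathcal C'|$. It shows that recording the sample adds information at most
$$2u\gamma ks^2/\beta+4e^{-u}ks^2\lesssim ks^2/u^2.$$

*Step 2: columns of small norm.* Let $L=\{j:\Pi_{jj}<u^{-19}\}$. Its complement has at most $u^{19}k$ elements. Record $L$ and a $(u^{-8},u^{-11})$-sample, and define
$$K=\Pi P_L\Pi,\qquad K_1=\gamma^{-1}\Pi P_{L\cap\Gamma}\Pi,\qquad\hat K=\gamma^{-1}\tilde\Pi P_{L\cap\Gamma}\tilde\Pi^T.$$
The matrix $K_1-K$ has rank at most $k$, and
$$\mathbb E\|K_1-K\|_F^2\le\gamma^{-1}\,\mathbb E\sum_{j\in L}\Pi_{jj}^2\le ku^{-8}.$$
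By (9) and Cauchy–Schwarz, $\mathbb E\|\hat K-K_1\|_{S_1}\lesssim ku^{-4}$. Therefore $\mathbb E\|\hat K-K\|_{S_1}\lesssim ku^{-4}$.

Let $f(t)=\min\{1,ut\}$. Facts (F3) and (F4) give $\mathbb E\|f(\hat K^{1/2})-f(K^{1/2})\|_F^2\lesssim k/u^2$. Since $f(K^{1/2})=f(K^{1/2})\Pi$, we also have
$$\|(\Pi-f(K^{1/2}))P_L\|_F^2=\operatorname{tr}\big[(I-f(K^{1/2}))^2K\big]\le k/u^2.$$
Let $\hat Q$ be the point nearest to $f(\hat K^{1/2})P_L$ in the Frobenius ball of radius $\sqrt k$. It is determined by the recorded variables, and $\mathbb E\|\hat Q-\Pi P_L\|_F^2\lesssim k/u^2$.

Put $h=1/(u^2s)$ and $\mathcal C_1=\{(i,j):|\hat Q_{ij}|>h\}$, so that $|\mathcal C_1|\le u^4ks^2$. Outside $\mathcal C_1$, an entry of $\Pi P_L$ has magnitude at most $2h$ or at most twice its estimation error. These entries therefore have expected sum of squares at most $2hks+O(k/u^2)=O(k/u^2)$. By symmetry, $\mathcal C_1$ and its transpose handle all entries with an index in $L$.

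*Step 3: conditioning on random entries.* Set
$$\rho=u^2s,\qquad\nu=U^{-7},\qquad\zeta=\nu/\sqrt{\log p},\qquad\eta=\zeta/U.$$
Let $H$ consist of those $j\notin L$ for which $\|\pi_j\|_1\le\rho$ and column $j$ of $\mathcal C'$ has at most $e^{2u}s^2$ elements. At most $2k/u^2$ indices lie outside $L\cup H$, so their rows and columns contribute squared error $O(k/u^2)$. Only $H\times H$ remains.

Record $H$, the set $\mathcal B=\{(i,j):|\Pi_{ij}|>\eta\}$, and a fresh $(U^{-3},U^{-4})$-sample. From now on, $\Gamma$, $\tilde\Pi$ and $\gamma=U^{-4}$ refer to this sample. The sets $L,H,\mathcal B$ together have entropy $O(kU^{16}\log^2p)=O(ks^2/u^2)$. Let $Z_0$ consist of $Z'$ and everything recorded so far, and write $\mathbb E_0=\mathbb E[\,\cdot\mid Z_0]$.

For $j\in H$, let $\lambda_j$ be the law that gives mass $(A_{ij})_\pm/\rho$ to the symbol $(i,\pm)$ and the remaining mass to a dummy symbol. Given $(\Pi,Z_0)$, draw independent symbols $\xi_{j1},\xi_{j2},\dots$ from $\lambda_j$.

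Consider the reference law with mass $1/2$ on the dummy symbol and the rest spread uniformly over the symbols allowed by $\mathcal C'$. Comparing $\lambda_j$ with it, and using $\sum_iA_{ij}^2\le1$, gives for every value $z$
$$I(\Pi;\xi_{j1}\mid Z_0=z)\le\log(2+4e^{2u}s^2/\rho^2)\le3u.\tag{10}$$

Let $m=\lceil s^2u^{-22}\rceil$. Choose $t_j$ independently and uniformly from $\{0,\dots,m-1\}$, and record $Y_j=(t_j,\xi_{j1},\dots,\xi_{jt_j})$. By (10) and conditional independence, the $Y_j$ add information at most $3um\cdot u^{19}k\lesssim ks^2/u^2$. We take $Z=(Z_0,(Y_j)_{j\in H})$.

Write $\mathbb E_j$ and $\operatorname{Cov}_j$ for conditioning on $(Z_0,Y_j)$, and put $a_{ij}=\mathbb E_j|A_{ij}|$. Define
$$\mathcal O=\{(i,j)\in H^2\setminus\mathcal B:\ a_{ij}\le\nu^2/\rho\},\qquad\mathcal C=\mathcal C_1\cup\mathcal C_1^T\cup(H^2\setminus\mathcal O).$$
Since $\sum_ia_{ij}\le\rho$, we have $|H^2\setminus\mathcal O|\le k/\eta^2+|H|\rho^2/\nu^2$. Hence $|\mathcal C|\le u^{800}ks^2$.

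Let $F_{ij}=A_{ij}-\mathbb E_jA_{ij}$ on $\mathcal O$, and $F_{ij}=0$ elsewhere. Then $\mathbb E_0F=0$, $|F_{ij}|\le2\eta$ and $\mathbb E_0\|F\|_F^2\le k$. Put
$$D=\mathbb E_0[\Pi F^T].$$
Only the columns of $D$ indexed by $H$ can be nonzero. Since $F$ vanishes outside $\mathcal C'$, we have $\operatorname{tr}D=\mathbb E_0\|F\|_F^2$. Thus
$$\mathbb E\|\Pi_{\mathcal O}\|_F^2\le ku^{-350}+(\nu^2/\rho)ks+\mathbb E\operatorname{tr}D,\qquad\operatorname{tr}D\le\sqrt{u^{19}k}\,\|D\|_F.$$
It remains to prove that
$$\mathbb E\|D\|_F^2\lesssim k/U.\tag{11}$$

*Step 4: a martingale bound.* We show that every matrix $\Phi$ that is a function of $(\Pi,Z_0)$, with columns $\varphi_1,\dots,\varphi_p$, satisfies
$$\|\mathbb E_0[\Phi F^T]\|_F^2\le U\,\mathbb E_0\|\Phi\|_F^2.\tag{12}$$

Let $\bar\lambda_j=\mathbb E_j\lambda_j$. Let $\Delta_j(x)$ be the change in $\mathbb E_j\varphi_j$ caused by observing one further symbol equal to $x$. Then $\operatorname{Cov}_j(\varphi_j,\lambda_j(x))=\bar\lambda_j(x)\Delta_j(x)$. With $r_{ij}=\sum_\pm\bar\lambda_j(i,\pm)\|\Delta_j(i,\pm)\|^2$, Cauchy–Schwarz gives
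$$\|\operatorname{Cov}_j(\varphi_j,A_{ij})\|^2\le\rho\,a_{ij}r_{ij}.$$
Martingale increments are orthogonal and $t_j$ is uniform, so $\mathbb E_0\sum_ir_{ij}\le\mathbb E_0\|\varphi_j\|^2/m$.

For $i\in H$, symmetry of $\Pi$ gives $\sum_{j\in H}\mathbb E_0a_{ij}\le\rho$. Hence column $i$ of $\mathbb E_0[\Phi F^T]$ has squared norm at most
$$\Big(\sum_{j\in H}\mathbb E_0\sqrt{\rho a_{ij}r_{ij}}\Big)^2\le\rho^2\sum_{j\in H}\mathbb E_0r_{ij}.$$
Summing over $i$ proves (12), because $\rho^2/m\le u^{26}\le U$. Taking $\Phi=v^T\Pi$ for a unit vector $v$ shows that $\|D\|_{\rm op}^2\le U$.

*Step 5: $D$ is nearly sparse.* Let $Q_j$ be the law of two further symbols from $\lambda_j$, given $(Z_0,Y_j)$, and let $\xi'$ be a separate draw. By the chain rule, data processing and (10), for every value $z$ of $Z_0$,
$$\mathbb E_0\,\mathrm{KL}(Q_j\,\|\,\bar\lambda_j\otimes\bar\lambda_j)=\tfrac1mI(\xi_{j1},\dots,\xi_{jm};\xi'\mid Z_0=z)\le3u/m.$$
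Let $g_j(l,i)$ be $\rho^2$ times the sum of $\big(\sqrt{Q_j}-\sqrt{\bar\lambda_j\otimes\bar\lambda_j}\big)^2$ over the four pairs $((l,\pm),(i,\pm))$. Put $G_{li}=\sum_{j\in H}\mathbb E_0g_j(l,i)$. Squared Hellinger distance is at most KL divergence, so
$$\|G\|_1\le3u|H|\rho^2/m\le Uk.$$

The identity $b-c=(\sqrt b-\sqrt c)^2+2\sqrt c(\sqrt b-\sqrt c)$ and Cauchy–Schwarz give
$$|\operatorname{Cov}_j(A_{lj},A_{ij})|\le g_j(l,i)+2\sqrt{g_j(l,i)\,a_{lj}a_{ij}}.$$
We also have $\sum_j\mathbb E_0a_{lj}^2\le1$, because the rows of $\Pi$ have norm at most 1, and $\sum_j\mathbb E_0[a_{ij}^2\mathbf 1_{\mathcal O}(i,j)]\le\nu^2$. Two more applications of Cauchy–Schwarz show that $D'=\mathbb E_0[AF^T]$ satisfies
$$|D'_{li}|\le G_{li}+2\sqrt{\nu G_{li}},\qquad\text{and hence}\qquad\min\{|D'_{li}|,\ (D'_{li})^2/\nu\}\le9G_{li}.$$
Round $D'$ toward zero to a matrix $W$ with entries in $\nu\mathbb Z$. Then $|W_{li}|\le9G_{li}$ and $(D'_{li}-W_{li})^2\le9\nu G_{li}$. Applying (12) to $\Phi=\Pi-A$ and using (8), we obtain
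$$\|W\|_1\le9Uk,\qquad\mathbb E\|D-W\|_F^2\lesssim kU^{-6}.\tag{13}$$

*Step 6: orthogonality.* The matrix $J=2\Pi-I$ is orthogonal; call its columns $v_j$. Put $J_\Gamma=JP_\Gamma$ and $\tilde J_\Gamma=(2\tilde\Pi-I)P_\Gamma$. The latter is a function of $Z_0$. Since $J_\Gamma^TJ=P_\Gamma$ and $\mathbb E_0F=0$,
$$2\tilde J_\Gamma^TD=\mathbb E_0\big[(\tilde J_\Gamma-J_\Gamma)^TJF^T\big].$$
By (9) and (12), $\mathbb E\|\tilde J_\Gamma^TD\|_F^2\lesssim kU^{-6}$. Together with $\|D\|_{\rm op}^2\le U$, (9) and (13), this gives
$$\mathbb E\|J_\Gamma^TW\|_F^2\lesssim kU^{-6}.\tag{14}$$

We now pass from the sampled columns to all columns. Let $\psi(w)=\sum_j\min\{\langle v_j,w\rangle^2,\zeta^2\}$. The set $\Gamma$ is independent of $\Pi$, and $1-e^{-t}\ge t/2$ on $[0,1]$. So for every fixed $w$,
$$\mathbb E\exp\Big\{\zeta^{-2}\Big(\frac\gamma2\psi(w)-\|J_\Gamma^Tw\|^2\Big)\Big\}\le1.$$
At most $(2p)^l$ integer vectors have $\ell_1$ norm $l$. Therefore $\sum_{w\in\nu\mathbb Z^p}(4p)^{-\|w\|_1/\nu}\le2$, and Jensen's inequality gives
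$$\mathbb E\sup_{w\in\nu\mathbb Z^p}\Big\{\frac\gamma2\psi(w)-\|J_\Gamma^Tw\|^2-\frac{\zeta^2\log(4p)}\nu\|w\|_1\Big\}\le\zeta^2.$$
The supremum is nonnegative. Apply it to each column $w_i$ of $W$ with $i\in H$. By (13) and (14),
$$\mathbb E\sum_i\psi(w_i)\lesssim kU^{-6}/\gamma=kU^{-2}.$$

Finally, $2\|D\|_F^2=\mathbb E_0\sum_{i,j}\langle v_j,De_i\rangle F_{ij}$. Replace $D$ by $W$ on the right, and split the terms according to whether $|\langle v_j,w_i\rangle|\le\zeta$. This yields
$$2\,\mathbb E\|D\|_F^2\le\sqrt{k\,\mathbb E\|D-W\|_F^2}+\sqrt{k\,\mathbb E\textstyle\sum_i\psi(w_i)}+\frac{2\eta}\zeta\,\mathbb E\|W\|_F^2.$$
Since $\|D\|_F^2\le\mathbb E_0\|F\|_F^2\le k$, (13) gives $\mathbb E\|W\|_F^2\lesssim k$. Each of the three terms is therefore $O(k/U)$. This proves (11) and the Claim. ∎

**Proof of Lemma 6.** Let $\Theta$ be a maximal subset of $\mathcal P$ with pairwise distances greater than $4\sqrt{k\delta_2}$. It is a net, so it suffices to bound its size. Let $\Pi$ be uniform on $\Theta$. By Hölder's inequality and $\|\Pi\|_F^2=k$,
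$$\|\Pi\|_1\le(kR^2)^{1/(2-q)}k^{(1-q)/(2-q)}=ks.$$
Put
$$\ell=\log\frac e{s\tau},\qquad u=\max\{u_0,(s\tau)^{-2}\},\qquad h=\tau\sqrt\ell,\qquad y=kR^2h^{-q}.$$
Then $1/u\le\delta_2$, $\ yh^2=k\delta_2$, and $y\ell=k\delta_2/\tau^2\ge ks^2$.

If $s\ge(u\log p)^{C_0}$, take $(Z,\mathcal C)$ from Lemma 5. Otherwise,
$$p^{\alpha/2}\le1/\tau\le us\le u(u\log p)^{C_0},$$
so $\log p\lesssim\ell$, and we take $Z$ constant and $\mathcal C=[p]^2$. In both cases $\log(e+|\mathcal C|/y)\lesssim\ell$.

Round $\Pi_{\mathcal C}$ toward zero to a matrix $\tilde\Pi$ on the grid of step $h$. By Lemma A.1,
$$I(\Pi;Z,\tilde\Pi)\le ks^2+Cy\ell\lesssim k\delta_2/\tau^2,\qquad\mathbb E\|\tilde\Pi-\Pi\|_F^2\le2k\delta_2.$$
By Markov's inequality, the point of $\Theta$ nearest to $\tilde\Pi$ equals $\Pi$ with probability at least $1/2$. Fano's inequality now gives
$$\log|\Theta|\le2I(\Pi;Z,\tilde\Pi)+2\log2\lesssim k\delta_2/\tau^2.\qquad∎$$
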